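# A Short Proof of the $O(n^2\log n)$ Bound for Node Weighted Matching on Path Graphs and the Inverse Spanning Tree Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given a simple graph on $n$ nodes with arc costs and a spanning tree $T$, the inverse spanning tree problem asks for the smallest change of the costs, in the $L_1$ norm, that makes $T$ a minimum spanning tree. Its dual is a node weighted matching problem on the *path graph*, in which each nontree arc is adjacent to the tree arcs on its cycle. Ahuja and Orlin solved both problems in $O(n^2\log n)$ time by compressing the path graph into a sparse flow network. We give a short proof of their theorem that constructs no network. The tree arcs reached by an alternating search from a single arc form a subtree of $T$, so such a search takes $O(n)$ time, and a greedy algorithm needs fewer than $2n$ searches. The same pass yields the optimal costs, which certify that the matching is optimal. The logarithmic factor comes only from sorting, and a simple table removes it, giving $O(n^2)$ time.

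## 1. INTRODUCTION

This paper concerns two problems defined by a connected undirected graph $G=(N,A)$ and a spanning tree $T\subseteq A$. Write $n=|N|$ and $m=|A|$. Unless stated otherwise, $G$ is simple, so that $m<n^2$. Members of $T$ are *tree arcs*, and the others are *nontree arcs*. For any arc $a$, let $P[a]$ be the set of arcs on the path in $T$ that joins the endpoints of $a$. In particular, $P[e]=\{e\}$ for a tree arc $e$.

**Path Graph.** This is the bipartite graph with sides $T$ and $A\setminus T$ in which $e\in T$ and $a\in A\setminus T$ are adjacent when $e\in P[a]$. It is specified by $G$ and $T$, and it may have on the order of $nm$ adjacent pairs.

**Node Weighted Matching Problem.** Every node of the path graph has a real weight, of either sign. We seek a matching $M$, of any cardinality, that minimizes the total weight $w(M)$ of the nodes it covers.

**Inverse Spanning Tree Problem.** Every arc $a\in A$ has a real cost $c(a)$. We seek costs $d$ for which $T$ is a minimum spanning tree and $|d-c|=\sum_{a\in A}|d(a)-c(a)|$ is as small as possible.

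Sokkalingam, Ahuja and Orlin [1999] solved the inverse problem in $O(n^3)$ time as the dual of an assignment problem. Ahuja and Orlin [1998] obtained $O(n^2\log n)$ for both problems. They pass to a minimum cost flow problem, split $T$ into the heavy paths of Sleator and Tarjan [1983], and use two kinds of auxiliary network to represent each set $P[a]$ by $O(\log n)$ arcs. Hochbaum [2003] reached the same bound within a network flow treatment of convex deviation costs. Dell'Amico, Maffioli and Malucelli [2003] solved the inverse problem for arbitrary matroids by means of their *base-matroid*; for graphs their bound is $O(mn+n^3)$.

We prove the theorem of Ahuja and Orlin without flows, tree decompositions or auxiliary networks. The main point is to start each search at the arc being examined, and not at all the unmatched tree arcs. Every tree path that the search meets then overlaps an earlier one. The explored region is therefore a subtree, and it can be extended by following parent pointers. The proof is complete at the end of Section 3, and it quotes only the textbook optimality conditions for spanning trees. Section 4 adds an $O(n^2)$ implementation, a bound we have not seen stated before.

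Several ingredients are borrowed. Examining arcs in order of cost, and allowing a tree arc to be matched to itself, come from Ahuja and Orlin [1998]. Our closed sets play the role of the saturated sets of Dell'Amico et al. [2003], who also compute primal and dual solutions together. The closest precedent in technique is the algorithm of Roskind and Tarjan [1985] for minimum cost edge-disjoint spanning trees. It grows labeled subtrees from an endpoint of the new arc, and it records failed searches as "clumps" so that later arcs can be discarded quickly. Our contribution is to show that these two devices replace the whole compression of the path graph, and to give a direct proof of optimality for the resulting algorithm.

## 2. APPLICATION TO THE INVERSE SPANNING TREE PROBLEM

We treat the two problems together. Give each tree arc $e$ the weight $-c(e)$ and each nontree arc $a$ the weight $c(a)$. Since the costs are arbitrary real numbers, every choice of node weights arises in this way. A matching $M$ then has weight

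$$w(M)=\sum_{(e,a)\in M}\bigl(c(a)-c(e)\bigr).$$

By the path optimality conditions (see Ahuja, Magnanti and Orlin [1993], Chapter 13), $T$ is a minimum spanning tree for the costs $d$ if and only if

$$d(e)\le d(a)\qquad\text{for every nontree arc } a \text{ and every } e\in P[a]. \tag{1}$$

Call such a vector $d$ *feasible*. The next lemma is the easy half of the duality used by Sokkalingam et al. [1999], and it is the only half we need.

**Lemma 1.** *Let $M$ be a matching and $d$ a feasible vector. Suppose that $d$ agrees with $c$ on the arcs not covered by $M$, and that*

$$c(a)\le d(a)=d(e)\le c(e)\qquad\text{for every }(e,a)\in M. \tag{2}$$

*Then $M$ solves the node weighted matching problem and $d$ solves the inverse spanning tree problem.*

**Proof.** For any matching $M'$ and any feasible $d'$, condition (1) gives

$$-w(M')\le\sum_{(e,a)\in M'}\Bigl[\bigl(c(e)-d'(e)\bigr)+\bigl(d'(a)-c(a)\bigr)\Bigr]\le|d'-c|.$$

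For $M$ and $d$, both inequalities are equalities. Hence $-w(M')\le|d-c|=-w(M)\le|d'-c|$. ♦

## 3. AN $O(n^2\log n)$ ALGORITHM

### Notation and Definitions

Think of the tree arcs as places that arcs of $G$ may occupy. In an *assignment* $\mu$, each tree arc $e$ is either *vacant* or has one *occupant* $\mu(e)\in A$ with $e\in P[\mu(e)]$, and no arc occupies two places. A tree arc can occupy only itself. The pairs $(e,\mu(e))$ with $\mu(e)\ne e$ therefore form a matching in the path graph.

Let $a$ be an arc that occupies no place. An *augmenting chain* for $a$ is a sequence $e_1,\dots,e_k$ of distinct tree arcs such that $e_1\in P[a]$, the last arc $e_k$ is vacant, and for each $i<k$ the arc $e_i$ is occupied and $e_{i+1}\in P[\mu(e_i)]$. To *augment*, move the occupant of $e_i$ to $e_{i+1}$ for $i=k-1,\dots,1$, and then put $a$ on $e_1$. The result is an assignment with one more occupied place, and every previous occupant still has a place.

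A set $R\subseteq T$ is *closed* if every $e\in R$ is occupied and satisfies $P[\mu(e)]\subseteq R$.

### Searching in Linear Time

**Lemma 2.** *Given an assignment and an arc $a$ that occupies no place, we can find in $O(n)$ time either an augmenting chain for $a$ or a closed set containing $P[a]$.*

**Proof.** Root $T$ at an endpoint of $a$. We grow a subtree $S$, which at first consists of the root alone. To *absorb* an arc $b$, walk from each endpoint of $b$ in turn toward the root until a node of $S$ is met, and add the nodes and arcs traversed to $S$. This takes $O(1)$ time plus $O(1)$ per added arc, and it produces the smallest subtree containing $S$ and both endpoints of $b$. If the path $P[b]$ shares a node with $S$, then their union is connected, so it is that smallest subtree. In this case, absorbing $b$ adds exactly those arcs of $P[b]$ that were not yet in $S$.

First absorb $a$. Then scan the arcs of $S$ one at a time, including those added along the way. If the scanned arc $e$ is vacant, stop. Otherwise absorb $\mu(e)$, and set $\mathrm{pred}(f)=e$ for every arc $f$ that this adds. Each absorbed path does share a node with $S$, since $P[a]$ passes through the root and $P[\mu(e)]$ contains $e$.

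If we stop at a vacant arc, its predecessors lead back, through arcs added earlier and earlier, to an arc of $P[a]$. Read in reverse, this sequence is an augmenting chain. If we scan every arc of $S$ without stopping, these arcs form a closed set containing $P[a]$. Each tree arc is added at most once and scanned at most once, so the time is $O(n)$. ♦

### The Algorithm

The algorithm, given in Figure 1, examines all arcs of $G$, tree arcs included, from cheapest to most expensive. It collects the closed sets that it finds in a set $F$ of *frozen* tree arcs. The label $t(e)$ records the cost at which $e$ was frozen.

```
algorithm match-and-freeze;
begin
    make every tree arc e vacant and set t(e) := ∞;
    F := ∅;
    for each arc a ∈ A, in nondecreasing order of c(a), do
        if P[a] is not contained in F then
        begin
            search from a as in Lemma 2;
            if the search returns a chain then augment along it
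            else begin
                let R be the closed set returned;
                t(e) := c(a) for every e ∈ R \ F;
                F := F ∪ R;
            end;
        end;
    M := {(e, μ(e)) : e is occupied and μ(e) ≠ e};
    d := c;
    for each (e, a) ∈ M do set both d(e) and d(a) to t(e);
end;
```

**Figure 1. Computing the matching $M$ and the costs $d$.**

Call an arc $a$ *accepted* if its iteration performs an augmentation, and *rejected* otherwise. An accepted arc occupies some place from then on, and a rejected arc never does. If $a$ is rejected, then $P[a]\subseteq F$ at the end of its iteration.

**Property 1.** *The set $F$ is always closed, and the occupant of a frozen arc never changes.*

**Proof.** A union of closed sets is closed. An augmenting chain that entered a closed set would remain in it and could not end at a vacant arc. So augmentations do not touch $F$. ♦

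**Lemma 3.** *The algorithm returns an optimal matching $M$ and an optimal cost vector $d$.*

**Proof.** At termination the labels satisfy

$$t(f)\le c(a)\qquad\text{if } a \text{ is rejected and } f\in P[a], \tag{3}$$

$$t(f)\le t(e)\qquad\text{if } e \text{ is occupied and } f\in P[\mu(e)], \tag{4}$$

$$c(\mu(e))\le t(e)\qquad\text{if } e \text{ is occupied}. \tag{5}$$

Indeed, labels are given out in nondecreasing order, and (3) holds because all of $P[a]$ is frozen by the end of the iteration for $a$. Inequalities (4) and (5) are trivial if $t(e)=\infty$. Otherwise consider the iteration that freezes $e$. By Property 1, all of $P[\mu(e)]$ is frozen by its end, which gives (4). Also by Property 1, the final occupant of $e$ is already in place and so was examined earlier, which gives (5).

We now check the hypotheses of Lemma 1. Let $(e,a)\in M$. The arc $e$ does not occupy itself, so it was rejected. By (5) and (3), $c(a)\le t(e)\le c(e)$. Thus $d$ is finite and satisfies (2). By construction, $d$ agrees with $c$ on the uncovered arcs.

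For feasibility, let $a$ be a nontree arc and let $f\in P[a]$. We claim that

$$d(f)\le t(f)\le d(a).$$

The first inequality is an equality if $M$ covers $f$. If not, then either $\mu(f)=f$ and (5) applies, or $f$ is vacant and $t(f)=\infty$. The second inequality is (3) if $a$ was rejected, since then $d(a)=c(a)$. It is (4) if $a=\mu(e)$ for some $e$, since then $d(a)=t(e)$. Hence (1) holds, and Lemma 1 completes the proof. ♦

### Worst-Case Complexity

Every search either fills a vacant place or, because $P[a]\not\subseteq F$, freezes a new tree arc. Each of these events happens at most $n-1$ times. There are thus at most $2(n-1)$ searches, and by Lemma 2 they take $O(n^2)$ time in all, including the updates of $\mu$, $t$ and $F$.

We have $P[a]\subseteq F$ exactly when the endpoints of $a$ lie in the same component of the forest $(N,F)$. Store with each node the name of its component, and recompute these names in $O(n)$ time whenever $F$ grows. This takes $O(n^2)$ time overall and makes each of the $m$ tests a single comparison. Finally, sorting the arcs takes $O(m\log m)$ time. Nothing so far has used the simplicity of $G$, so we have proved the following.

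**Theorem 1.** *The algorithm of Figure 1 solves the node weighted matching problem on the path graph of $G$ and $T$, and the inverse spanning tree problem, in $O(n^2+m\log m)$ time, even if $G$ has parallel arcs. For a simple graph this is $O(n^2\log n)$.*

## 4. AN $O(n^2)$ ALGORITHM

When $G$ is simple, only the sorting takes more than $O(n^2)$ time. We can avoid it by maintaining cheapest connections between components, in the spirit of Prim [1957].

Break ties in cost by a fixed numbering of the arcs. Call an arc *live* if no search has started from it and its endpoints lie in different components of $(N,F)$. An arc that has been examined is not live, and an arc that is not live never becomes live again. So each search in Figure 1 starts from the cheapest live arc, and the loop may stop when none remains.

For each component $C$ and each node $v\notin C$, store the cheapest live arc $\beta(C,v)$ between $v$ and $C$, if there is one. Also store the cheapest arc $\beta(C)$ among the arcs $\beta(C,v)$. Initially the components are single nodes, and the table is built in $O(n^2)$ time. Three operations are needed.

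1. *Selecting the cheapest live arc.* Compare the entries $\beta(C)$, of which there are at most $n$.

2. *Starting a search from an arc $(u,v)$ with $u\in C$ and $v\in D$.* This arc ceases to be live. Recompute $\beta(C,v)$ and $\beta(D,u)$ by inspecting the fewer than $2n$ arcs incident to $u$ or $v$. Then recompute $\beta(C)$ and $\beta(D)$. No other entry is affected.

3. *Adding one arc to $F$.* Two components $C$ and $D$ merge. Update the component names, let $\beta(C\cup D,v)$ be the cheaper of $\beta(C,v)$ and $\beta(D,v)$ for each $v\notin C\cup D$, and compute $\beta(C\cup D)$. Live arcs leaving any other component remain live, so the entries of the other components do not change.

Each operation takes $O(n)$ time, and each is performed $O(n)$ times. The searches are the same as in Section 3, so Lemma 3 still applies, and we obtain the following result.

**Theorem 2.** *If $G$ is simple, then the node weighted matching problem on the path graph of $G$ and $T$, and the inverse spanning tree problem, can both be solved in $O(n^2)$ time.*
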